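\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, total={6.25in, 9.25in}]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black,urlcolor=black]{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[proposition]{Example}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\hh}{\widehat h}
\newcommand{\one}{\mathbf 1}

\title{A Short Analysis of the Kernel Solver for Linear Operator Equations}
\author{Claude}
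\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Filipovic and Tissot-Daguette solve systems of linear operator equations by regularized least squares in a reproducing kernel Hilbert space. They give a formula for the solution, identify its Nystr\"om approximation as an orthogonal projection, and bound the expected objective gap under random subsampling. We derive these results, with the same constants, from two linear identities. The first yields the solution formula and the projection property at once, and inverts no operator on the function space. The second is a conditional mean. It replaces the variance calculation for sampling without replacement and treats all equations together. A separate short argument improves the explicit gap bound from order $1/(\lambda^2r)$ to order $1/(\lambda r)$, where $\lambda$ is the regularization parameter and $r$ is the size of the subsample.
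\end{abstract}

{\small
\noindent\textbf{Keywords.} Kernel collocation, representer theorem, Nystr\"om approximation, sampling without replacement.}
\vspace{3mm}

{\small
\noindent\textbf{MSC Codes.} 65J10, 46E22, 62D05.}

\section{Introduction}\label{sec:intro}

Let $u$ be an unknown real function on a set $\calS$, subject to the equations
\begin{equation}\label{eq:problem}
\calA_m u=f_m\quad\text{on }\calX_m,\qquad m=1,\ldots,M,
\end{equation}
with given linear operators $\calA_m$ and functions $f_m$. Filipovic and Tissot-Daguette~\cite{FT} look for $u$ in a reproducing kernel Hilbert space (RKHS) $\calH$. They minimize a penalized sum of squared residuals at $N$ collocation points. Each point has a representer in $\calH$. Their Nystr\"om approximation uses only $r$ of these representers.

The main result of \cite{FT} is stated as three propositions. The minimizer is a combination of the representers, with coefficients given by one linear system \cite[Proposition~3.5]{FT}. The minimizer over a subspace is its orthogonal projection in an energy norm \cite[Proposition~3.9]{FT}. Under uniform subsampling, the objective increases on average by at most an explicit quantity of order $1/r$ \cite[Proposition~3.10, Corollaries~3.11 and~3.12]{FT}.

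\paragraph{Contributions.}
We prove all of these statements at full strength, and use no result of \cite{FT}.
First, we start from the linear system and not from the minimization problem. The system says that the linear term of the objective is an inner product with the proposed solution, see \eqref{eq:key1}. The objective is therefore a constant plus the squared distance to that solution. This gives existence, uniqueness, the formula, and the projection property.

Second, we write the subsampling error $X$ as a sum of vectors $c_i$ over the selected indices $i$. Given that $i$ is selected, the mean of $X$ is a multiple of $c_i$, see \eqref{eq:key2}. The gap bound follows by linearity. No inner product between two different summands has to be evaluated.

Third, as a supplement, we show that the expected relative gap is of order $1/(\lambda r)$, and that this order is attained. This part is not needed for the results of \cite{FT}.

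\paragraph{Related literature.}
The solution formula is due to Kimeldorf and Wahba~\cite{KW}, and the projection property is the symmetric case of C\'ea's lemma, see Ciarlet~\cite{Ciarlet}. The usual proof of the formula splits $\calH$ orthogonally and then solves a second, finite-dimensional minimization problem, see Kanagawa et al.~\cite[Section~3.2]{KHSS18}. Another proof passes to minimum-norm interpolation in a larger space \cite[Section~6.4]{KHSS25}. The proof in \cite[Lemma~A.1]{FT} inverts the normal operator on $\calH$, completes the square, and moves the inverse to $\R^N$ by an operator identity. We keep only the completion of the square. Verifying a candidate in this way is a standard device, and we do not claim it as new.

The only earlier proof of the gap bound that we know is the one in \cite{FT}. From it we take the comparison with a reweighted subsample. This is a form of Maurey's empirical method, see Pisier~\cite{Pisier}. The proof in \cite{FT} then removes the cross terms between equations. For each equation, it derives the finite-population variance formula by expanding a square with pairwise inclusion probabilities. The outcome is the classical variance of stratified sampling, see Cochran~\cite[Chapter~5]{Cochran}. Our conditional mean replaces both steps. Conditioning on one selected item is the size-biasing idea familiar from the moments of the hypergeometric distribution. The proofs in \cite{FT} are already elementary. Our gain lies in fewer steps, not in new tools.

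Factors of the form $1+O(1/(\lambda r))$ are known for ridge regression trained on $r$ independent observations. See Zhang~\cite{Zhang} and Mourtada and Rosasco~\cite{MR}, who use leave-one-out arguments. Bach~\cite{Bach} bounds the prediction error of uniform Nystr\"om sampling by matrix concentration. Our supplementary bound is a counterpart for the objective of \cite{FT}. Its telescoping step is borrowed from the analysis of the randomized Kaczmarz method by Strohmer and Vershynin~\cite{SV}.

\paragraph{Outline.}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} states the results. Section~\ref{sec:examples} tests the bounds on two examples, and Section~\ref{sec:conclusion} gives a summary. Appendix~\ref{app:proofs} contains the proofs.

\section{Preliminaries}\label{sec:prelim}

Let $\calH$ be a real RKHS on $\calS$, with kernel $k$ and inner product $(\cdot,\cdot)_\calH$. As in \cite{FT}, we assume that $h\mapsto\calA_mh(x)$ is defined and continuous on $\calH$ for all $m$ and $x\in\calX_m$.

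Partition $\{1,\ldots,N\}$ into \emph{blocks} $I_1,\ldots,I_M$ of sizes $n_1,\ldots,n_M\ge1$. Each $i\in I_m$ carries a fixed collocation point $x_i\in\calX_m$ and the value $y_i\coloneqq f_m(x_i)$. The Riesz representation theorem gives $\varphi_i\in\calH$ with
\[
\calA_mh(x_i)=(\varphi_i,h)_\calH,\qquad h\in\calH.
\]
Taking $h=k_s\coloneqq k(\cdot,s)$ shows that $\varphi_i(s)=\calA_mk_s(x_i)$. Thus $\varphi_i$ is the operator-induced representer of \cite{FT}. The sampling operator $A:\calH\to\R^N$ and its adjoint are
\[
(Ah)_i=(\varphi_i,h)_\calH,\qquad A^*b=\sum_{i=1}^Nb_i\varphi_i.
\]

Fix $\lambda>0$ and weights $w_m>0$. Let $G$ be the diagonal matrix with $G_{ii}=n_m/w_m$ for $i\in I_m$. We work with the \emph{energy inner product} and its norm,
\begin{equation}\label{eq:energy}
\langle g,h\rangle\coloneqq(Ag)^\top G^{-1}Ah+\lambda(g,h)_\calH,\qquad \|h\|^2\coloneqq\langle h,h\rangle.
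\end{equation}
This norm is denoted by $\|\cdot\|_{\widehat T,\lambda}$ in \cite{FT}. It is equivalent to $\|\cdot\|_\calH$. Indeed, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:equiv}
\lambda\|h\|_\calH^2\le\|h\|^2\le(\kappa^2+\lambda)\|h\|_\calH^2,
\qquad
\kappa^2\coloneqq\sum_{m=1}^Mw_m\kappa_m^2,\quad \kappa_m\coloneqq\max_{i\in I_m}\|\varphi_i\|_\calH.
\end{equation}

\section{Linear Operator Equations}\label{sec:main}

\subsection{Empirical Problem}

The objective attached to \eqref{eq:problem} is
\begin{equation}\label{eq:objective}
\Phi(h)\coloneqq\sum_{m=1}^M\frac{w_m}{n_m}\sum_{i\in I_m}\big(\calA_mh(x_i)-y_i\big)^2+\lambda\|h\|_\calH^2
=\|h\|^2-2y^\top G^{-1}Ah+\Phi(0).
\end{equation}
The $N\times N$ matrix $AA^*+\lambda G$ is positive definite. We can therefore \emph{define} the kernel solution by
\begin{equation}\label{eq:solution}
\hh\coloneqq A^*\beta=\sum_{i=1}^N\beta_i\varphi_i,\qquad (AA^*+\lambda G)\beta=y.
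\end{equation}

\begin{proposition}[{\cite[Proposition~3.5]{FT}}]\label{prop:representer}
The function $\hh$ is the unique minimizer of $\Phi$ on $\calH$. More precisely,
\begin{equation}\label{eq:gap}
\Phi(h)-\Phi(\hh)=\|h-\hh\|^2,\qquad h\in\calH.
\end{equation}
\end{proposition}

\begin{remark}[Population problem]
The proof does not use that the data space has finite dimension. In the population problem of \cite{FT}, the operator $A$ is replaced by a bounded operator $\calA$ into a product of $M$ Hilbert spaces, $y$ by $f=(f_m)$, and $G^{-1}$ by $\calW=\operatorname{diag}(w_m)$. The operator $\calA\calA^*+\lambda\calW^{-1}$ is self-adjoint and coercive, hence invertible. The same proof gives the unique minimizer $h_\lambda=\calA^*(\calA\calA^*+\lambda\calW^{-1})^{-1}f$. Identity \eqref{eq:key1} then reads $(\calA^*\calW\calA+\lambda I)h_\lambda=\calA^*\calW f$. These are the two formulas of \cite[Proposition~3.3]{FT}.
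\end{remark}

\subsection{Nystr\"om Approximation}

Select a subset $J_m\subseteq I_m$ of size $r_m\ge1$ in each block. Write
\[
J\coloneqq\bigcup_{m=1}^MJ_m,\qquad r\coloneqq|J|,\qquad \calH_r\coloneqq\operatorname{span}\{\varphi_i:i\in J\}.
\]
The \emph{objective gap} is $\Delta\coloneqq\min_{h\in\calH_r}\Phi(h)-\Phi(\hh)$.

\paragraph{Best approximation.}
By \eqref{eq:gap}, minimizing $\Phi$ over a set means finding the point of that set nearest to $\hh$. For subspaces such as $\calH_r$, this has the following consequence.

\begin{proposition}[{\cite[Proposition~3.9]{FT}}]\label{prop:best}
On every closed subspace $\calV\subseteq\calH$, the objective $\Phi$ has a unique minimizer $\hh_\calV$. It is the orthogonal projection of $\hh$ onto $\calV$ for $\langle\cdot,\cdot\rangle$. The error $e\coloneqq\hh_\calV-\hh$ satisfies
\begin{gather*}
\Phi(\hh_\calV)-\Phi(\hh)=\|e\|^2=\min_{h\in\calV}\|h-\hh\|^2,\\
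\lambda\|e\|_\calH^2\le\|e\|^2,\qquad (Ae)^\top G^{-1}Ae\le\|e\|^2.
\end{gather*}
\end{proposition}

\paragraph{Random subsampling.}
From now on, $n_m\ge2$, the sets $J_1,\ldots,J_M$ are independent, and $J_m$ is uniform among the subsets of $I_m$ of size $r_m$. For $i\in I_m$, put $z_i\coloneqq n_m\beta_i\varphi_i$. The mean and the variance of these vectors in block $m$ are
\begin{equation}\label{eq:V}
\bar z_m\coloneqq\frac1{n_m}\sum_{i\in I_m}z_i,\qquad
V_m\coloneqq\frac1{n_m}\sum_{i\in I_m}\|z_i-\bar z_m\|^2
=n_m\sum_{i\in I_m}\beta_i^2\|\varphi_i\|^2-\|\bar z_m\|^2.
\end{equation}
The last equality writes a variance as a mean square minus a squared mean. By \eqref{eq:solution}, we have $\hh=\sum_m\bar z_m$.

\begin{proposition}[{\cite[Proposition~3.10]{FT}}]\label{prop:rate}
The expected objective gap satisfies
\begin{equation}\label{eq:rate}
\E[\Delta]\le\sum_{m=1}^M\theta_mV_m,\qquad\text{where}\quad\theta_m\coloneqq\frac{n_m-r_m}{r_m(n_m-1)}\le\frac1{r_m}.
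\end{equation}
\end{proposition}

To make the bound explicit, we set
\[
R_m^2\coloneqq\frac{w_m}{n_m}\sum_{i\in I_m}(y-A\hh)_i^2,\qquad
R^2\coloneqq\sum_{m=1}^MR_m^2,\qquad
\kappa_{\lambda,m}\coloneqq\max_{i\in I_m}\|\varphi_i\|.
\]

\begin{corollary}[{\cite[Corollaries~3.11 and~3.12]{FT}}]\label{cor:explicit}
We have
\begin{equation}\label{eq:explicit}
\E[\Delta]\le\frac1{\lambda^2}\sum_{m=1}^M\theta_mw_m\kappa_{\lambda,m}^2R_m^2
\le\frac{R^2}{\lambda^2}\max_{m}\big\{\theta_mw_m\kappa_{\lambda,m}^2\big\}.
\end{equation}
Here $\kappa_{\lambda,m}^2\le\kappa_m^2(\kappa^2+\lambda)$ and $R^2\le\Phi(\hh)\le\Phi(0)$. If some $u\in\calH$ solves \eqref{eq:problem}, then $R^2\le\Phi(\hh)\le\lambda\|u\|_\calH^2$. If $r_m=r/M$ for all $m$, then
\begin{equation}\label{eq:balanced}
\E[\Delta]\le\frac{MR^2}{\lambda^2r}\max_m\big\{w_m\kappa_{\lambda,m}^2\big\}\le\frac{C}{\lambda^2r},
\qquad C\coloneqq M\,\Phi(0)\,(\kappa^2+\lambda)\max_m\{w_m\kappa_m^2\}.
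\end{equation}
\end{corollary}

Note that $\Phi(0)\le\sum_mw_m\sup_{\calX_m}|f_m|^2$. Likewise, $\kappa_m$ is at most the supremum of the norms of the representers over all of $\calX_m$. Substituting these suprema in $C$ gives the constant of \cite{FT}, which is free of the collocation points.

\paragraph{Dependence on $\lambda$.}
The following supplement removes one factor $1/\lambda$ from \eqref{eq:balanced}.

\begin{proposition}\label{prop:relative}
With $q\coloneqq\min_mr_m$, we have
\begin{equation}\label{eq:relative}
\E[\Delta]\le\frac{2\kappa^2}{\lambda q}\,\Phi(\hh).
\end{equation}
In particular, if some $u\in\calH$ solves \eqref{eq:problem}, then $\E[\Delta]\le2\kappa^2\|u\|_\calH^2/q$ for every $\lambda>0$.
\end{proposition}

\section{Examples}\label{sec:examples}

Both examples have one block, of size $n$. Any vectors $\varphi_1,\ldots,\varphi_n\in\R^d$ can serve as representers. To see this, view $\R^d$ as an RKHS on $\{1,\ldots,d\}$ and let $\calA_1h(i)=\varphi_i^\top h$.

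\begin{example}[The factor $\theta_m$ is optimal]
Let $w_1=n$, so that $G=I$. Choose representers with Gram matrix $AA^*=I+L\one\one^\top$, where $L>0$ and $\one=(1,\ldots,1)^\top$. Choose $y$ so that $\beta=\one/n$. Then, for $b\in\R^n$,
\[
\|A^*b-\hh\|^2=(1+\lambda)\sum_{i=1}^n(b_i-1/n)^2+\big(nL^2+(2+\lambda)L\big)(\one^\top b-1)^2.
\]
Unit coordinate vectors $b$ give $V_1=(1+\lambda)(1-1/n)$. By symmetry, the best $b$ supported on $J$ is constant on $J$. As $L\to\infty$, the last term forces this constant to tend to $1/r$. Hence $\Delta\to(1+\lambda)(1/r-1/n)=\theta_1V_1$ for every $J$.
\end{example}

\begin{example}[The order $1/(\lambda q)$ is attained]
Let $\calH=\R$, $w_1=1$, $r=q$, and $n=2q$. Take $\varphi_1=y_1=1$, and $\varphi_i=y_i=0$ for $i>1$. Then $\kappa=1$, $\Phi(0)=1/n$, and $\Phi(\hh)=\lambda/(1+n\lambda)$. The space $\calH_r$ equals $\{0\}$ with probability $1/2$, and equals $\calH$ otherwise. Therefore
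\[
\E[\Delta]=\frac{\Phi(0)-\Phi(\hh)}2=\frac{\kappa^2}{4\lambda q}\,\Phi(\hh).
\]
Thus \eqref{eq:relative} is sharp up to a factor $8$, for all $\lambda$ and $q$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

The solution formula, the projection property, and the subsampling bound of \cite{FT} rest on the two linear identities \eqref{eq:key1} and \eqref{eq:key2}. The second holds regardless of the inner product. Using it in the norm of $\calH$ leads to a relative bound of the optimal order. The best constant in that bound lies between $1/4$ and $2$, and we have not determined it.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Proposition~\ref{prop:representer}]
Since $\hh=A^*\beta$, we have $(\hh,h)_\calH=\beta^\top Ah$. Hence \eqref{eq:energy} and \eqref{eq:solution} give
\begin{equation}\label{eq:key1}
\langle\hh,h\rangle=(AA^*\beta+\lambda G\beta)^\top G^{-1}Ah=y^\top G^{-1}Ah,\qquad h\in\calH.
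\end{equation}
So \eqref{eq:objective} reads $\Phi(h)=\|h\|^2-2\langle\hh,h\rangle+\Phi(0)$. This is $\|h-\hh\|^2$ plus a constant, and taking $h=\hh$ shows that the constant is $\Phi(\hh)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:best}]
By \eqref{eq:equiv}, $\calV$ is complete for $\|\cdot\|$. The orthogonal projection of $\hh$ is thus the unique point of $\calV$ nearest to $\hh$. Now apply \eqref{eq:gap}. In the two inequalities, the left-hand sides are nonnegative and add up to $\|e\|^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
For $i\in I_m$, put $c_i\coloneqq(z_i-\bar z_m)/r_m$. These vectors sum to zero in each block, so
\[
X\coloneqq\sum_{i\in J}c_i=-\sum_{j\notin J}c_j.
\]
The function $\hh+X=\sum_mr_m^{-1}\sum_{i\in J_m}z_i$ lies in $\calH_r$. Hence $\Delta\le\|X\|^2$ by \eqref{eq:gap}.

Fix $i\in I_m$ and condition on $i\in J$. Every other index of $I_m$ is then omitted with probability $(n_m-r_m)/(n_m-1)$, and the vectors of these indices sum to $-c_i$. In any other block, all indices remain equally likely to be omitted, and their vectors sum to zero. Therefore
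\begin{equation}\label{eq:key2}
\E[X\mid i\in J]=\frac{n_m-r_m}{n_m-1}\,c_i.
\end{equation}
Since $\|X\|^2=\sum_{i\in J}\langle c_i,X\rangle$, we conclude that
\begin{equation}\label{eq:meanSquare}
\E\big[\|X\|^2\big]=\sum_{i=1}^N\Pb(i\in J)\,\big\langle c_i,\E[X\mid i\in J]\big\rangle
=\sum_{m=1}^M\frac{r_m}{n_m}\,\frac{n_m-r_m}{n_m-1}\sum_{i\in I_m}\|c_i\|^2.
\end{equation}
The inner sum equals $n_mV_m/r_m^2$, which gives \eqref{eq:rate}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
The system \eqref{eq:solution} says that $y-A\hh=\lambda G\beta$. Thus $w_mR_m^2=\lambda^2n_m\sum_{i\in I_m}\beta_i^2$, and \eqref{eq:V} yields
\begin{equation}\label{eq:Vbound}
V_m\le\frac{w_mR_m^2}{\lambda^2}\,\max_{i\in I_m}\|\varphi_i\|^2.
\end{equation}
With \eqref{eq:rate}, this proves \eqref{eq:explicit}. The bound on $\kappa_{\lambda,m}$ is \eqref{eq:equiv} for $h=\varphi_i$. The bounds on $R^2$ hold because $\Phi(\hh)=R^2+\lambda\|\hh\|_\calH^2$ is the minimum of $\Phi$, and $\Phi(u)=\lambda\|u\|_\calH^2$ for a solution $u$. Inserting these bounds and $\theta_m\le M/r$ into \eqref{eq:explicit} gives \eqref{eq:balanced}.
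\end{proof}

\subsection{Proof of the Supplementary Bound}

\begin{proof}[Proof of Proposition~\ref{prop:relative}]
Order the blocks independently and uniformly at random, and let $J_m$ consist of the first $r_m$ indices of $I_m$. Let $\calV_t$ be spanned by the first $\min(t,n_m)$ representers of each block $m$. Let $v_t$ be the component of $\hh$ orthogonal to $\calV_t$ for $(\cdot,\cdot)_\calH$. The numbers $d_t\coloneqq\E[\|v_t\|_\calH^2]$ are nonincreasing, and $d_0=\|\hh\|_\calH^2$.

Fix $t\le q$ and a block $m$. Suppose that $t<n_m$, and let $j$ be the index in position $t+1$ of this block. Both $\varphi_j$ and $v_t-v_{t+1}$ lie in $\calV_{t+1}$, so they are orthogonal to $v_{t+1}$. Hence
\[
(\varphi_j,v_t)_\calH^2=(\varphi_j,v_t-v_{t+1})_\calH^2\le\kappa_m^2\big(\|v_t\|_\calH^2-\|v_{t+1}\|_\calH^2\big).
\]
The first $t$ positions of all blocks determine $v_t$. Given these positions, $j$ is uniform among the remaining $n_m-t$ indices of $I_m$, and $(\varphi_i,v_t)_\calH=0$ for the first $t$ indices $i$. It follows that
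\[
\E\Big[\frac1{n_m}\sum_{i\in I_m}(\varphi_i,v_t)_\calH^2\Big]\le\E\big[(\varphi_j,v_t)_\calH^2\big]\le\kappa_m^2(d_t-d_{t+1}).
\]
If $t=n_m$, the left-hand side vanishes and the final bound still holds. Since $\hh-v_t\in\calV_t\subseteq\calH_r$, identity \eqref{eq:gap} gives
\[
\E[\Delta]\le\E\big[\|v_t\|^2\big]\le\kappa^2(d_t-d_{t+1})+\lambda d_t.
\]
We average over $t=s,\ldots,q$, where $s\coloneqq\lceil q/2\rceil$. There are at least $q/2$ terms, so
\begin{equation}\label{eq:telescope}
\E[\Delta]\le\frac{2\kappa^2}{q}\,\|\hh\|_\calH^2+\lambda d_s.
\end{equation}

The computations \eqref{eq:meanSquare} and \eqref{eq:Vbound} are valid for any inner product. We apply them to $(\cdot,\cdot)_\calH$ and to the first $s$ indices of each block. Then $\hh+X\in\calV_s$, and thus
\[
d_s\le\E\big[\|X\|_\calH^2\big]\le\frac1{\lambda^2s}\sum_{m=1}^Mw_m\kappa_m^2R_m^2\le\frac{2\kappa^2R^2}{\lambda^2q}.
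\]
Substituting this into \eqref{eq:telescope} and using $\Phi(\hh)=R^2+\lambda\|\hh\|_\calH^2$ proves \eqref{eq:relative}. The last assertion follows from $\Phi(\hh)\le\lambda\|u\|_\calH^2$.
\end{proof}

\end{document}
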